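# Top-K Search Below the Resolution of Random Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a random fraction $p$ of the pairs among $N$ items is compared, the rank of a typical item can be estimated only to within order $1/p$. We ask whether the search for top items obeys the same limit, and show that it does not. Suppose each comparison is wrong with a fixed probability $q<1/2$, and let $\rho=(1-2q)/(1-q)$. As $p\to0$, uniformly in $N\ge 1/p$, the best rank that a returned item can be guaranteed at any fixed confidence is

$$\Theta\left(\frac{1}{p\,\log(1/p)\,\rho^{\log^*(1/p)}}\right),$$

where $\log^*$ is the iterated logarithm. The reciprocal is the order of the optimal probability of naming the best item. We also give matching bounds for lists of $k$ items. A linear-time algorithm attains the bounds, and their optimality follows from a hook inequality for noisy comparisons.

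## 1 Introduction

Suppose $N$ items have an unknown ranking and each pair is compared with probability $p$. Eriksson [1] searches the resulting *sampling comparison graph* for the top items when the comparisons are exact. His PathRank algorithm discards an item once it finds a long chain of better items above it. The item of rank $r$ is unbeaten with probability $(1-p)^{r-1}$, so for large $N$ about $1/p$ items can never be discarded.

This leaves a question: *if we must commit to one item, or to $k$ items, how close to the top can we get?* The natural guess is rank $1/p$, since that is also the average error of an optimal estimate of the whole ranking [4].

The guess is wrong, because a search may choose the rare items about which the data are unusually informative. Such an item has beaten many strong items, each of which has beaten many strong items, and so on. Without errors this gains a factor $\log(1/p)$. With errors, each level of indirect evidence is discounted by $\rho$, and the best structures have about $\log^*(1/p)$ levels. We prove that the resulting factor $\rho^{\log^*(1/p)}$ is exact, including its base. Thus the optimal ranks at any two different noise levels differ by an unbounded factor as $p\to0$.

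### 1.1 Related Work

The sampling model is that of [1], which leaves erroneous random comparisons open. When all pairs are available, Braverman and Mossel [2] and Geissmann et al. [3] sort with maximum rank error $O(\log N)$. The closest results for $p<1$ are by Mao, Weed and Rigollet [4]. At a fixed noise level they show that the minimax average rank error has order $1/p$. For sampling with replacement they also obtain maximum error $O(p^{-1}\log N\log\log N)$. Braverman, Mao and Weinberg [5] meet the same scale: splitting the items at the median with $pN^2$ non-adaptive comparisons misplaces $\Omega(1/p)$ of them. Shah and Wainwright [6] treat top-$k$ recovery under a separation condition on scores. We know of no earlier result that returns an item of rank $o(1/p)$ from random comparisons, even without errors.

Several of our tools are borrowed. Our first stage combines the voting items of [1] with median elimination [7]. Tree components are counted by the second-moment argument of Erdős and Rényi [8]. For $q=0$, our Theorem 4.1 is the inductive step of the Björner–Wachs hook inequality [9]; see also [10, Lemma 4.6]. We extend it to $q>0$ with the edge-marking device of Edwards and Sokal [11], and the resulting score is Katz's centrality [12].

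### 1.2 Paper Organization

Section 2 sets up the problem. Section 3 gives the algorithm, and Section 4 shows that it is optimal. Section 5 lists open questions, and the longer proofs are in the Appendix.

## 2 Top-K Search and Notation

Item $i\in\mathbf X=\{1,\dots,N\}$ has rank $\pi_i$, with rank 1 the best. The *top-$R$ items* are those with $\pi_i\le R$. Each pair is observed independently with probability $p$, and each observed outcome is independently wrong with probability $q\in[0,1/2)$. The comparison graph $\mathcal G$ has an arc $i\to j$ when $i$ is observed to beat $j$. This reverses the direction used in [1].

**Definition 1.** *For a procedure that returns a set $\mathbf Y$ of exactly $k$ items, the **precision at $R$** is*

$$\mathrm{Prec}_R=\min_\pi\ \frac1k\,E\,\big|\{i\in\mathbf Y:\pi_i\le R\}\big|.$$

Logarithms are natural. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$, and $\log^*y=\min\{j:\mathrm{tow}(j)\ge y\}$. Throughout,

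$$\rho=\frac{1-2q}{1-q},\qquad L=\log\frac1{kp},\qquad w=L\,\rho^{\log^*L}.$$

For fixed $q$, we have $w\to\infty$ as $kp\to0$.

We often consider $n$ items in uniformly random order. We generate this order from independent uniform *positions* $x_i\in[0,1]$, where smaller is better. Since $q/(1-q)=1-\rho$, the density of the positions given $\mathcal G$ is proportional to

$$\prod_{i\to j}\big(1-\rho\,\mathbf 1(x_i>x_j)\big).\tag{1}$$

The number $N_t$ of positions in $[0,t]$ is $\mathrm{binomial}(n,t)$ and independent of $(\pi,\mathcal G)$. Therefore, with $g_v(j)=P(\pi_v\le j\mid\mathcal G)$,

$$P(x_v\le t\mid\mathcal G)=E\,g_v(N_t),\tag{2}$$

where the expectation is over $N_t$ alone.

## 3 Top-K Search Using Towers of Wins

The search has two stages. The first reduces the items to a pool of size $O(1/p)$ that keeps most of the best ones. Voting items are discarded after one use, so no comparison inside the final pool has been examined.

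**Algorithm 1 - VoteHalve$(\mathbf X,p,\lambda)$**

**Given:** The items $\mathbf X$, their observed comparisons, the rate $p$, and $\lambda\ge16$.

**Method:** Set $\mathbf S=\mathbf X$. While $s=|\mathbf S|>\lambda/p$:

1. Choose $\lceil\sqrt{s/p}\,\rceil$ voting items uniformly from $\mathbf S$.
2. Score every other item of $\mathbf S$ by its wins minus its losses against the voting items.
3. Replace $\mathbf S$ by the $\lceil s/2\rceil$ non-voting items with the highest scores.

**Output:** The pool $\mathbf S$.

The second stage looks for a particular tree in the pool. The following informal calculation explains its shape. Beating $a$ pool items places an item in roughly the best $1/(\rho a)$ fraction of the pool. But such stars have frequency about $1/a!$, so we can find $k$ of them only when $a$ is at most about $L/\log L$. Replacing the leaves by smaller stars reduces the factorial cost per item, and loses another factor $\rho$. After about $\log^*L$ replacements, a tree with $m$ items has frequency $e^{-O(m)}$, and we can afford $m$ of order $L$.

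**Definition 2.** *Given $M\ge e$, apply $y\mapsto(\log y)^2$ repeatedly until the value falls below $e$. List the values as $M_0<M_1<\dots<M_h=M$. Let $T_0$ be a single item and $m_0=1$. For $i\ge1$, put*

$$a_i=\left\lfloor\frac{M_i-1}{m_{i-1}}\right\rfloor,\qquad m_i=1+a_im_{i-1},$$

*and let $T_i$ consist of a root that beats the roots of $a_i$ disjoint copies of $T_{i-1}$. The **tower with budget $M$** is $T_h$.*

**Algorithm 2 - TowerSearch$(\mathbf X,k,p,q,\alpha)$**

**Given:** The items $\mathbf X$, their observed comparisons, and $k,p,q,\alpha$.

**Method:**

1. Set $\lambda=\big(7200/(\alpha(1-2q)^2)\big)^2$ and $M=L/(4\lambda+52)$.
2. Compute $\mathbf S=\text{VoteHalve}(\mathbf X,p,\lambda)$.
3. Find the weakly connected components of $\mathcal G[\mathbf S]$ that are isomorphic, as directed graphs, to the tower with budget $M$.

**Output:** The roots of $k$ of these components, chosen uniformly. If there are fewer than $k$, return $k$ uniformly chosen items of $\mathbf S$.

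The running time is linear in $N$ plus the number of observed comparisons. Indeed, the pool sizes decrease geometrically, the comparisons of each voting item are scanned once, and one traversal of a component decides whether it is a tower.

**Theorem 3.1.** *Fix $q\in[0,1/2)$ and $\alpha\in(0,1)$. There are $b,\varepsilon>0$, depending only on $q$ and $\alpha$, such that whenever $kp\le\varepsilon$ and $N\ge1/p$, TowerSearch satisfies*

$$\mathrm{Prec}_R\ \ge\ (1-\alpha)\left(1-e^{-bRpw}\right)\qquad\text{for all }R=1,\dots,N.$$

*Proof.* This follows from Propositions 1–4, which are proved and combined in Section 6.1. □

## 4 Limits of Top-K Search Using Random Comparisons

PathRank uses paths of losses to rule items out. We now show that paths of wins limit how strongly any data can favor an item.

**Definition 3.** *The **discounted path count** of item $v$ is $K(v)=\sum_\gamma\rho^{|\gamma|}$. The sum runs over the simple directed paths $\gamma$ that start at $v$, including the trivial path, and $|\gamma|$ is the number of arcs.*

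**Theorem 4.1.** *Consider $n$ items in uniformly random order, and any comparison graph $\mathcal G$ of positive probability. For every item $v$ and rank $r$,*

$$P(\pi_v=r\mid\mathcal G)\le\frac{K(v)}{n-r+1}.$$

*Proof.* All probabilities are conditional on $\mathcal G$. Given the positions, mark each arc $i\to j$ with $x_i<x_j$ independently with probability $\rho$. Let $H$ be the set of marked arcs. By (1), in the joint law of $(x,H)$ an unmarked arc has weight $1-\rho$ whatever $x$ is, and a marked arc has weight $\rho\,\mathbf 1(x_i<x_j)$. Given $H$, the vector $x$ is therefore uniform on

$$O_H=\{x\in[0,1]^n:\ x_i<x_j\text{ for all arcs }i\to j\text{ of }H\}.$$

Let $D$ be the set of items reachable from $v$ in $H$, including $v$. For $t\in(0,1)$, replace $x_i$ by $t+(1-t)x_i$ for each $i\in D$. No arc of $H$ leaves $D$, so this maps $O_H$ injectively into $O_H\cap\{x_v\ge t\}$. Its Jacobian is $(1-t)^{|D|}$. Hence

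$$P(x_v\le t\mid H)\le1-(1-t)^{|D|}\le t|D|.$$

A path $\gamma$ is fully marked with probability at most $\rho^{|\gamma|}$, so $E|D|\le K(v)$. By (2),

$$P(\pi_v=1)\big(1-(1-t)^n\big)\le P(x_v\le t)\le tK(v).$$

Letting $t\to0$ proves the case $r=1$.

For $r>1$, condition on which items hold ranks $1,\dots,r-1$. We may assume $v$ is not among them. The order of the other $n-r+1$ items follows the posterior of their induced graph, in which $K(v)$ is no larger. Apply the case $r=1$ and average. □

Near the top of the ranking, the $k$ largest path counts average $O(w)$. This gives the converse to Theorem 3.1.

**Theorem 4.2.** *Fix $q\in[0,1/2)$. There are $B,\varepsilon>0$, depending only on $q$, such that whenever $kp\le\varepsilon$ and $N\ge1/p$, every procedure returning $k$ items satisfies*

$$\mathrm{Prec}_R\le B\,Rpw\qquad\text{for all }R=1,\dots,N.$$

*The bound also holds on average over a uniformly random ranking.*

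*Proof.* See Section 6.2. □

Together, Theorems 3.1 and 4.2 show that the optimal precision is $\Theta(\min\{1,Rpw\})$, and that one algorithm attains it for all $R$ at once.

**Corollary 1.** *Fix $q\in[0,1/2)$. The following hold uniformly in $N\ge1/p$ as $kp\to0$.*

1. *The optimal probability of naming the best item is $\Theta\big(p\log(1/p)\,\rho^{\log^*(1/p)}\big)$.*
2. *For fixed $k$ and $\alpha\in(0,1)$, the least $R$ for which one can return $k$ items, all in the top-$R$ with probability at least $1-\alpha$, is $\Theta\big(1/(p\log(1/p)\,\rho^{\log^*(1/p)})\big)$.*
3. *The optimal expected fraction of the top-$k$ items recovered by a list of $k$ items is $\Theta(kpw)$.*

*Proof.* For the first and third claims, take $R=k$ and note that $\log^*\log y=\log^*y-1$ for $y>1$. For the second, success requires $\mathrm{Prec}_R\ge1-\alpha$, so Theorem 4.2 gives the lower bound on $R$. Conversely, apply Theorem 3.1 with $\alpha/(2k)$ in place of $\alpha$, and take the least $R$ with $e^{-bRpw}\le\alpha/(2k)$. The expected number of returned items outside the top-$R$ is then at most $\alpha$. □

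## 5 Conclusions

Random comparisons locate a few items much more precisely than a typical item, and top-$k$ search gains exactly the factor $w$ from this, up to constants. The results are asymptotic. Our constants are very large, and we do not propose TowerSearch as a practical method. It remains open to find the leading constants, to let $q$ approach $1/2$ as $p\to0$, and to decide whether the gain survives when the error probability varies from pair to pair.

## 6 Appendix

### 6.1 Proof of Theorem 3.1

We first show that the pool keeps the best items.

**Proposition 1.** *Let $N\ge1/p$ and let $\lambda$ be as in Algorithm 2. For every ranking:*

1. *VoteHalve returns a pool of deterministic size $n$ with $1\le np\le\lambda$.*
2. *Each item of rank at most $1/p$ is lost with probability at most $\alpha/4$.*
3. *Given the run of VoteHalve, the comparisons inside the pool have their original distribution.*

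*Proof.* The first claim follows from the stopping rule. The third holds because every pair used in a score contains a voting item, which is then discarded.

For the second claim, put $\theta=1-2q$. Consider a round with pool size $s>\lambda/p$ and $\nu=\lceil\sqrt{s/p}\,\rceil\le s/2$ voting items. Given that the item of pool rank $r$ does not vote, its score has mean

$$\nu p\theta\,\frac{s+1-2r}{s-1}.$$

The score is a sum of $\nu$ terms, each of variance at most $p$. Their covariances are nonpositive because the voters are sampled without replacement. So the score has variance at most $\nu p$.

The mean is at least $\frac34\nu p\theta$ when $r\le s/8$. Since $s\ge16$, it is at most $\frac13\nu p\theta$ when $r>3s/8$. In either case, by Chebyshev's inequality, the score falls on the wrong side of $\tau=\nu p\theta/2$ with probability at most $\beta=36/(\nu p\theta^2)$.

A surviving item of true rank at most $1/p$ has pool rank at most $s/8$. It is lost in this round only if it votes, or its score is at most $\tau$, or at least $s/8$ items with $r>3s/8$ score above $\tau$. By Markov's inequality the last event has probability at most $8\beta$. The total is at most

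$$\frac\nu s+9\beta\le\frac{326}{\theta^2\sqrt{sp}}.$$

Each round multiplies $s$ by at most $2/3$. The sum over all rounds is therefore at most $1800/(\theta^2\sqrt\lambda)=\alpha/4$. □

Next we record the dimensions of a tower. Let $A_i$ be the number of automorphisms of $T_i$, multiplied by the product of the sizes of the subtrees rooted at its items.

**Lemma 1.** *We have $M_i\ge1.8^i$ and $M_i/3\le m_i\le M_i$, and $a_i\ge M_i/(6M_{i-1})$ for $i\ge1$. Moreover, $h\le\log^*M+6$ and $A_h\le e^{24m_h}$.*

*Proof.* We have $1\le M_0<e$ and $M_i=\exp\sqrt{M_{i-1}}\ge1.8M_{i-1}$, since $e^z/z^2\ge e^2/4$ for $z>0$. By construction $m_i\le M_i$. For $i\ge1$,

$$m_i>M_i-m_{i-1}\ge\tfrac49M_i>1.$$

Thus $m_i\ge2$ and $a_i=(m_i-1)/m_{i-1}\ge M_i/(6M_{i-1})$.

Put $y_i=\sqrt{M_i}/4$. Then $y_{i+1}=e^{2y_i}/4\ge e^{y_i}$ whenever $y_i\ge\log4$, which holds for $i\ge6$. If $h\ge6$, this gives $M>y_h\ge\mathrm{tow}(h-6)$, and the height bound follows.

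Finally, $A_0=1$ and $A_i=a_i!\,m_i\,A_{i-1}^{a_i}\le M_i^{2a_i}A_{i-1}^{a_i}$. Since $m_i\ge a_im_{i-1}$,

$$\frac{\log A_i}{m_i}\le\frac{\log A_{i-1}}{m_{i-1}}+\frac{2\log M_i}{m_{i-1}}\le\frac{\log A_{i-1}}{m_{i-1}}+\frac6{\sqrt{M_{i-1}}}.$$

The increments sum to at most $6/(1-1.8^{-1/2})<24$. □

The bound on $A_h$ ensures that the pool contains enough towers.

**Proposition 2.** *Fix $\lambda$. Consider $n$ items in uniformly random order, with $1\le np\le\lambda$. As $L\to\infty$, with probability $1-o(1)$ at least $k$ components of their comparison graph are towers with budget $M=L/(4\lambda+52)$.*

*Proof.* Let $m=m_h$ and let $Q$ count these components. We have $m\le\log(1/p)\le n/2$, so there are at least $(n/2)^m/|\mathrm{Aut}(T_h)|$ possible labelled copies of $T_h$. A given copy is a component if its $m-1$ pairs are observed with the prescribed outcomes and no other pair touching it is observed. The last condition has probability at least $(1-p)^{mn}\ge e^{-2\lambda m}$.

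The hook formula for trees states that a uniform order places every parent above its children with probability one over the product of the subtree sizes (see [10, Section 1.2]). Given such an order, all outcomes are as prescribed with probability $(1-q)^{m-1}\ge2^{-m}$. By Lemma 1,

$$EQ\ge\frac1p\left(\frac{np}4\right)^m\frac{e^{-2\lambda m}}{A_h}\ge\frac1p\,e^{-(2\lambda+26)m}\ge\frac{e^{-L/2}}p=k\,e^{L/2}.$$

Two distinct copies can both be components only if they are disjoint. Their internal orders are then independent, and they share only the requirement that the $m^2$ pairs between them be unobserved. Hence

$$\frac{\mathrm{Var}\,Q}{(EQ)^2}\le\frac1{EQ}+(1-p)^{-m^2}-1.$$

This tends to zero because $pm^2\le L^2e^{-L}$. Chebyshev's inequality finishes the proof. □

We now locate the root of a tower. By (1), the positions in different components are independent given the graph. Let $f_i$ and $F_i$ be the conditional density and distribution function of the root's position in a component isomorphic to $T_i$. Integrating out the subtrees in (1) gives $f_0=1$ and

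$$f_i(x)=\phi_i\big(1-\rho F_{i-1}(x)\big)^{a_i},\qquad\phi_i=f_i(0).\tag{3}$$

To obtain the exact base $\rho$, we must show that every other loss per level is summable.

**Proposition 3.** *There is $b_0=b_0(q)>0$ such that, for all sufficiently large $M$ and all $x\in[0,1]$,*

$$F_h(x)\ge\big(1-M^{-1/3}\big)\Big(1-\exp\big(-b_0M\rho^{\log^*M}x\big)\Big).$$

*Proof.* Each $f_i$ is nonincreasing, so $\phi_i\ge1$. The weight (1) depends only on the order of the positions. The smallest position in the component is therefore distributed as the minimum of $m_i$ uniform variables. This gives $F_i(x)\le m_ix$ and $\phi_i\le m_i$. Bernoulli's inequality in (3) now yields

$$f_i(x)\ge\phi_i(1-m_ix)\qquad(i\ge0).\tag{4}$$

For $i\ge1$, put

$$\delta_i=M_i^{-1/2},\qquad\eta_i=M_i^{-1/3},\qquad u_i=\rho\,a_i\,\phi_{i-1}(1-\eta_i).$$

Note that $u_i\le a_im_{i-1}\le M_i$. By Lemma 1 and $M_{i-1}=(\log M_i)^2$, there is $i_0=i_0(q)\ge1$ such that for all $i\ge i_0$,

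$$\max\Big\{m_{i-1}\delta_i,\ \frac1{m_i},\ \frac{M_i}{\exp(M_i^{1/3})-1}\Big\}\le\eta_i\le\frac12,\qquad u_i\delta_i\ge\frac{\rho\sqrt{M_i}}{12(\log M_i)^2}\ge M_i^{1/3}.$$

Fix $i\ge i_0$. On $[0,\delta_i]$, (3) and (4) give

$$-(\log f_i)'(x)=\frac{\rho\,a_if_{i-1}(x)}{1-\rho F_{i-1}(x)}\ge u_i,$$

so $f_i(x)e^{u_ix}$ is nonincreasing there. Consequently $1\ge F_i(\delta_i)\ge f_i(\delta_i)(e^{u_i\delta_i}-1)/u_i$, and

$$1-F_i(\delta_i)\le f_i(\delta_i)\le\frac{u_i}{e^{u_i\delta_i}-1}\le\eta_i.$$

Conditioned on lying in $[0,\delta_i]$, the position has a nonincreasing likelihood ratio with respect to the exponential law of rate $u_i$. It is therefore stochastically smaller than that law. It follows that

$$F_i(x)\ge(1-\eta_i)(1-e^{-u_ix}),\qquad\phi_i\ge(1-\eta_i)u_i,\tag{5}$$

where the second bound comes from the first as $x\to0$.

Since $a_im_{i-1}=m_i-1$, we also have

$$\frac{u_i}{m_i}\ge\rho\,(1-\eta_i)^2\,\frac{\phi_{i-1}}{m_{i-1}}.$$

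Because $M_i\le\mathrm{tow}(i+1)$, we have $m_{i_0-1}\le\mathrm{tow}(i_0)$, and $h\ge i_0$ for large $M$. Iterating the last two displays gives

$$\frac{u_h}{m_h}\ge\frac{\rho^h}{\mathrm{tow}(i_0)}\prod_{i=i_0}^h(1-\eta_i)^3.$$

The product is bounded below by a positive absolute constant, since $\eta_i\le\min\{1/2,1.8^{-i/3}\}$. Lemma 1 now gives $u_h\ge b_0M\rho^{\log^*M}$. Apply (5) with $i=h$. □

It remains to pass from positions to ranks.

**Proposition 4.** *Consider $n$ items in uniformly random order. If $v$ has no loss in their comparison graph $\mathcal G$, then $g_v(j)\ge P(x_v\le j/n\mid\mathcal G)$ for $j=1,\dots,n$.*

*Proof.* Exchanging $v$ with the item just above it never lowers the likelihood. So $P(\pi_v=r\mid\mathcal G)$ is nonincreasing in $r$, and the piecewise linear extension of $g_v$ is concave on $[0,n]$. Apply Jensen's inequality to (2) with $t=j/n$. □

We now combine the propositions. Fix the ranking, and suppose first that $R\le1/p$. By Proposition 1 and Markov's inequality, with probability at least $1-\alpha/2$ the pool contains at least $j=\lceil R/2\rceil$ of the top-$R$ items. On that event, every item of pool rank at most $j$ is in the top-$R$.

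Condition on such a run of VoteHalve. The comparisons inside the pool are fresh, and the rest of TowerSearch is invariant under relabelling. The pool ranks of its output thus have the same law as for $n$ items in uniformly random order. By Propositions 2–4, a uniformly chosen returned item has pool rank at most $j$ with probability at least

$$(1-o(1))\Big(1-\exp\big(-b_0M\rho^{\log^*M}\,j/n\big)\Big),$$

where the $o(1)$ is as $L\to\infty$, uniformly in the other parameters for fixed $q$ and $\alpha$.

We have $M\rho^{\log^*M}\ge w/(4\lambda+52)$ and $j/n\ge Rp/(2\lambda)$. With $b=b_0/(2\lambda(4\lambda+52))$ and $\varepsilon$ small enough, this gives

$$\mathrm{Prec}_R\ge(1-3\alpha/4)(1-e^{-bRpw}).$$

If $R>1/p$, then $\mathrm{Prec}_R\ge\mathrm{Prec}_{\lfloor1/p\rfloor}\ge(1-3\alpha/4)(1-e^{-bw/2})$, which is at least $1-\alpha$ for small $\varepsilon$. This proves Theorem 3.1. □

### 6.2 Proof of Theorem 4.2

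In an undirected graph, let $W_v=\sum_u\rho^{\mathrm{dist}(u,v)}$, where $u$ ranges over the component of $v$. If that component is a tree, then $K(v)\le W_v$ for every orientation of its edges. Fix $j_0=j_0(q)$ such that $\mathrm{tow}(j+j_0)\ge\rho^{-j}$ for all $j\ge0$.

**Lemma 2.** *In the Erdős–Rényi graph $G(n,p)$ with $np\le1/4$, the component of a given vertex $v$ contains a cycle with probability at most $p$. Moreover, with $s_j=\rho^{-j}/2$,*

$$\log E\,e^{s_jW_v}\le\mathrm{tow}(j+j_0)\qquad\text{for all }j\ge0.$$

*Proof.* If the component has a cycle, then some path from $v$ with $\ell\ge2$ edges ends at a vertex that has a further edge back to the path. This has probability at most $\sum_{\ell\ge2}(np)^\ell\,\ell p\le p$.

Breadth-first exploration shows that $W_v$ is stochastically dominated by $W=\sum_{d\ge0}\rho^dZ_d$. Here $Z_d$ is the size of generation $d$ in a branching process with $\mathrm{binomial}(n,p)$ offspring. Let $\Lambda_D(s)$ be the log moment generating function of this sum truncated at depth $D$. Then $\Lambda_0(s)=s$ and, for $s\ge0$,

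$$\Lambda_{D+1}(s)=s+n\log\Big(1+p\big(e^{\Lambda_D(\rho s)}-1\big)\Big)\le s+\tfrac14\big(e^{\Lambda_D(\rho s)}-1\big).$$

Since $\frac12+\frac{e-1}4<1$, induction gives $\Lambda_D(s)\le1$ for all $D$ and all $s\in[0,1/2]$. By monotone convergence, $\Lambda(s)=\log Ee^{sW}$ satisfies $\Lambda(s_0)\le1$ and $\Lambda(s_j)\le s_j+\frac14e^{\Lambda(s_{j-1})}$. If $\Lambda(s_{j-1})\le\mathrm{tow}(j-1+j_0)$, then $\Lambda(s_j)\le(\frac12+\frac14)\,\mathrm{tow}(j+j_0)$. The claim follows by induction on $j$. □

Take $\varepsilon\le1/8$ small enough that $w\ge1$ and $\log^*L\ge j_0+1$. Let $n=\lfloor1/(4p)\rfloor$, so that $n\ge1/(8p)\ge k$. If $R>n/2$, then $Rpw\ge1/16$ and the theorem holds with any $B\ge16$. So assume $R\le n/2$.

Draw the ranking uniformly, and reveal the rank of every item outside the top-$n$. This also reveals the set $\mathbf U$ of top-$n$ items. Comparisons that involve an outside item now carry no information about the order within $\mathbf U$. Given all the data, that order therefore follows the posterior determined by $\mathcal G[\mathbf U]$. The undirected graph on $\mathbf U$ is a copy of $G(n,p)$, independent of the ranking. We compute $K(v)$ and $W_v$ inside $\mathbf U$.

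By Lemma 2, the expected number of top-$R$ items in components with a cycle is at most $Rp$. By Theorem 4.1, an item $v$ in a tree component is in the top-$R$ with posterior probability at most $2RW_v/n$. Extend $\mathbf Y\cap\mathbf U$ to a set $\mathbf Y'\subseteq\mathbf U$ of exactly $k$ items, and put $\overline W=\frac1k\sum_{v\in\mathbf Y'}W_v$. Then

$$\frac1k\,E\,\big|\{i\in\mathbf Y:\pi_i\le R\}\big|\le Rp+\frac{2R}n\,E\,\overline W.\tag{6}$$

Choose $j=\log^*L-1-j_0$, so that $\mathrm{tow}(j+j_0)<L$. By Jensen's inequality and Lemma 2,

$$\exp\big(s_jE\,\overline W\big)\le\frac1k\,E\sum_{v\in\mathbf U}e^{s_jW_v}\le\frac nk\,e^L\le e^{2L}.$$

Thus $E\,\overline W\le2L/s_j=4\rho^{-1-j_0}w$. The right side of (6) is then at most $(1+64\rho^{-1-j_0})\,Rpw$. The minimum over rankings is at most this average, which proves Theorem 4.2. □
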